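# Large Games with Normal or Uniform Payoffs Almost Never Have the Continuous-time Fictitious Play Property

Claude

*Autonomous unpublished manuscript*

**Abstract**

Continuous-time Fictitious Play approaches equilibrium from all initial beliefs in several classes of games, among them generic 2×m games and nondegenerate ordinal potential games. We show that this property is exceptional. If the payoffs of an n×m game with 3 ≤ n ≤ m are i.i.d. normal or i.i.d. uniform, its probability tends to zero as m → ∞, uniformly in n. The same holds for n×n games with i.i.d. atomless payoffs whose upper tail is regularly varying. In the normal and heavy-tailed cases the obstruction is an attracting cycle, which also captures Discrete-time Fictitious Play with suitable priors. Partial common interest does not restore convergence: if the players' normal payoffs have any fixed correlation in (0,1), then with high probability a large n×n game has attracting cycles bounded away from the set of equilibria. *JEL classification:* C72, D83.

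*Key words:* Fictitious Play; Learning Process; Random Games; Shapley Polygons; Ordinal Potential Games.

## 1 Introduction

In Fictitious Play, proposed by Brown (1951), each player keeps choosing a best response to the empirical distribution of her opponent's past moves. A game has the *Continuous-time Fictitious Play Property* (CFPP) if, in the continuous-time version of this process (CFP), beliefs approach the set of Nash equilibria from every initial state.

The property is known to hold in zero-sum games (Robinson, 1951, Harris, 1998), weighted potential games (Monderer and Shapley, 1996), and generic 2×m games (Berger, 2005). Berger (2007) added nondegenerate ordinal potential games and, extending Krishna (1992), nondegenerate quasi-supermodular games with diminishing returns. On the other side stand the cycling 3×3 game of Shapley (1964) and later examples such as that of Foster and Young (1998).

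Berger (2007) points out that ordinal potential games, unlike weighted ones, contain an open set of payoffs. Shapley's example also survives perturbation. Both behaviors therefore have positive measure, and one would like to know which of them is the rule. Could a long enough list of convergent classes account for a substantial share of all games?

Pangallo et al. (2019) report simulations in which Fictitious Play and other learning rules often fail in random games; see also Galla and Farmer (2013). Rigorous results exist for the process that responds only to the opponent's last move (e.g. Heinrich et al., 2023, Karelas et al., 2026). These do not carry over to Fictitious Play, which converges in zero-sum games however many best-response cycles they have. Krishna and Sjöström (1998) show that *cyclic* convergence to an equilibrium with more than two strategies per player is exceptional, but this leaves room for convergence to other equilibria. To our knowledge, the limiting probability of the CFPP has not been determined.

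The present paper shows that it is zero in the standard models of a random game.

- For i.i.d. normal or i.i.d. uniform payoffs, the probability that an n×m game with 3 ≤ n ≤ m has the CFPP tends to zero as m → ∞. Thus almost every 2×m game has the property, while for large m hardly any 3×m game does.
- For n×n games the same holds for every atomless payoff distribution with a regularly varying upper tail.
- For n×n games in which the players' normal payoffs have correlation ρ, the CFPP fails with high probability whenever δ ≤ ρ ≤ 1 − n^(−3/4+δ) for a fixed δ > 0. If ρ ∈ (0,1) is fixed, there are attracting cycles on which a constant fraction of the payoff range can always be gained by deviating.

Like the CFPP itself, these statements concern the existence of nonconvergent paths. We do not estimate the size of their basins of attraction.

Our proofs locate a Shapley polygon (Gaunersdorfer and Hofbauer, 1995) in a small subgame, much as Bárány et al. (2007) locate equilibria with small support. The difficulty is that no other strategy may become a best response anywhere along the polygon. With independent normal payoffs we achieve this by using very small polygons. Sparrow et al. (2008) found a one-parameter family in which Shapley's polygon shrinks to a point as the game becomes equivalent to a zero-sum game. Being nearly zero-sum imposes several conditions on a subgame. We show that near Rock-Paper-Scissors a single scalar condition produces a small polygon, and that this polygon is automatically stable. Such subgames are frequent enough.

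Section 2 fixes the notation, and Section 3 provides three lemmas. Sections 4 and 5 treat independent and correlated normal payoffs. Section 6 states the results for bounded and heavy-tailed payoffs, which are proved in Appendices A and B. Section 7 discusses what remains open.

## 2 Notation and Definitions

### 2.1 Bimatrix Games

Let $(A,B)$ be an $n\times m$ game with mixed strategy simplices $S_n$ and $S_m$. Pure strategies are identified with unit vectors, and $|\cdot|$ is the Euclidean norm. The *Nash gap* of $(\mathbf x,\mathbf y)$ is

$$\max_i (A\mathbf y)_i-\mathbf x\cdot A\mathbf y+\max_j (B^t\mathbf x)_j-\mathbf x\cdot B\mathbf y .$$

It vanishes exactly at the Nash equilibria. A *block* is the restriction of the game to some of its rows and columns.

We write $c$ and $C$ for positive constants that may change from line to line, and $f\asymp g$ if $cg\le f\le Cg$. *With high probability* means with probability tending to one.

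### 2.2 Fictitious Play

**Definition 1** *Let $t_0>0$ and initial beliefs $(\mathbf x,\mathbf y)(t_0)\in S_n\times S_m$ be given. A path $(i_t,j_t)_{t\ge t_0}$ of pure profiles, with finitely many switches in each bounded interval, generates the beliefs*

$$(\mathbf x,\mathbf y)(t)=\frac1t\Big[t_0(\mathbf x,\mathbf y)(t_0)+\int_{t_0}^t(i_s,j_s)\,ds\Big].$$

*It is a* CFP path *if $(i_t,j_t)$ is a best response to $(\mathbf x,\mathbf y)(t)$ for almost all $t$. It is a* Discrete-time Fictitious Play (DFP) process with prior weight $t_0$ *if, on each interval $[t_0+r,t_0+r+1[$, $r=0,1,\dots$, it is constant and a best response to the beliefs at time $t_0+r$. A game has the* CFPP *if the beliefs of every CFP path approach the set of Nash equilibria.*

For CFP the value of $t_0$ only sets the unit of time, and the definition agrees with that of Berger (2007). Prior weights for DFP are as in Fudenberg and Levine (1998).

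**Definition 2** *An* attracting cycle *is a closed curve $\Gamma\subset S_n\times S_m$ which is traced by the beliefs of a CFP path, contains no equilibrium, and has the following property. From some nonempty open set of initial beliefs, every CFP path and every DFP process with sufficiently large prior weight has beliefs approaching $\Gamma$.*

### 2.3 Circuits and Polygons

Consider a $k\times k$ game with $k\ge3$. Label the strategies $s_l$, with $l$ taken modulo $2k$, so that rows have even and columns odd labels. In *phase $l$* the players use $s_l$ and $s_{l+1}$. Passing to phase $l+1$ replaces $s_l$ by $s_{l+2}$.

The *score vector* is $z=(tA\mathbf y(t),\,tB^t\mathbf x(t))$. Only differences between a player's scores matter, so we regard $z$ as an element of $Z=(\mathbb R^k/\mathbb R\mathbf 1)^2$. In phase $l$ it moves with a constant velocity $\xi_l$. Let $\phi_l(z)$ be the score of $s_{l+2}$ minus that of $s_l$.

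**Definition 3** *A* circuit with factor $\lambda>0$ *consists of $z_0\in Z$ and durations $\tau_1,\dots,\tau_{2k}>0$ such that the points $z_l=z_{l-1}+\tau_l\xi_l$ satisfy $z_{2k}=\lambda z_0$, and such that at each $z_l$ the strategies maximizing their owner's score are exactly $s_l,s_{l+1},s_{l+2}$.*

Suppose $\lambda>1$, and put $t_*=\sum_l\tau_l/(\lambda-1)$. On each *lap* $[\lambda^rt_*,\lambda^{r+1}t_*[$, $r\in\mathbb Z$, play the phases in order with durations $\lambda^r\tau_l$, and form beliefs by averaging from time $0$. The score vector at time $t_*$ is $\sum_{r<0}\lambda^r(\lambda-1)z_0=z_0$. Hence this is a CFP path.

Its beliefs trace a closed curve $\Gamma$, which we call a *polygon*. On $\Gamma$ all $k$ strategies of a player have positive weight, and at most two are best responses. So $\Gamma$ contains no equilibrium.

In a circuit, $\phi_l(z_{l-1})<0=\phi_l(z_l)$. Since a player's own switch does not affect the velocity of her scores,

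$$\phi_l(\xi_{l+1})=\phi_l(\xi_l)>0. \tag{1}$$

This is the form that the Improvement Principles of Monderer and Sela (1997) and Berger (2007) take here.

Let $\Sigma_l=\ker\phi_l$. Composing the projections $\Sigma_{l-1}\to\Sigma_l$ along $\xi_l$ gives a linear *return map* $M:\Sigma_0\to\Sigma_0$, with $Mz_0=\lambda z_0$. Linear return maps for CFP go back to Rosenmüller (1971).

If $\lambda$ is a simple eigenvalue of $M$, then the circuit *persists*: all nearby games have a circuit depending analytically on the payoffs. Indeed, the eigenvalue and eigenvector vary analytically, the required ties hold by construction, and all other conditions are strict inequalities.

**Definition 4** *A polygon is* stable *if $\lambda$ is a simple eigenvalue of $M$ and all other eigenvalues have smaller modulus. A polygon of a block is* undisturbed *if no strategy outside the block is a best response at any of its points.*

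Polygons and their stability are unaffected by multiplying a player's payoffs by a positive number, or by adding constants to columns of $A$ or rows of $B$.

## 3 Three Lemmas on Polygons

**Lemma 5** *If a block has an undisturbed polygon $\Gamma$, then the game does not have the CFPP. If $\Gamma$ is also stable, then it is an attracting cycle.*

*Proof.* The path constructed above is a CFP path of the whole game, which proves the first claim.

For the second, fix a point of $\Gamma$ in the interior of phase $2k$, and consider a process whose initial beliefs are within $\gamma$ of it. We may take $t_0$ large for CFP as well as for DFP. Put $E=\gamma t_0+1$. The constants in this proof depend on the game, but not on $\gamma$, $t_0$, or the number of laps.

Each point of $\Gamma$ has a neighborhood in which all best responses lie in one triple $\{s_l,s_{l+1},s_{l+2}\}$. By (1), $\phi_l$ increases there whichever of the two profiles is played. So, as long as beliefs stay close to $\Gamma$, the process runs through the phases in order. It leaves phase $l$ when $\phi_l$ reaches zero or, for DFP, at most one period later.

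Let $w_0,w_1,\dots\in\Sigma_0$ be the score vectors of the block at the successive times when $\phi_0$ reaches zero in phase $2k$. Then

$$w_0=az_0+O(E),\qquad w_{r+1}=Mw_r+O(1),$$

where $a\asymp t_0$ is the time scale of the exact polygon path passing through the chosen point at time $t_0$.

Choose $\nu\in\,]1,\lambda[$ larger than the moduli of the other eigenvalues. Splitting $\Sigma_0$ into the line through $z_0$ and its invariant complement gives

$$w_r=a'\lambda^rz_0+O(E\nu^r),\qquad a'=a+O(E).$$

The durations in lap $r$ are therefore $a'\lambda^r\tau_l+O(E\nu^r)$. Summing them, we see that at each switch in lap $r$ the vector $t(\mathbf x,\mathbf y)(t)$ differs by $O(E\nu^r)$ from its value at the same switch of the exact path with scale $a'$.

Since $t\asymp t_0\lambda^r$, the beliefs in lap $r$ are within $O\big((\gamma+1/t_0)(\nu/\lambda)^r\big)$ of $\Gamma$. For small $\gamma$ and large $t_0$ it follows inductively that they never leave the region where this description is valid, and that they approach $\Gamma$. □

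Let $R$ be Rock-Paper-Scissors, labeled so that $s_l$ earns $1$ against $s_{l-1}$, $-1$ against $s_{l+1}$, and $0$ against $s_{l+3}$. The determinant identity in the next proof is a version of one used by Krishna and Sjöström (1998).

**Lemma 6** *There are a bounded neighborhood $U$ of $R$ in the space of 3×3 games and an analytic function $\lambda$ on $U$, with $\lambda(R)=1$ and $\nabla\lambda(R)\ne0$, such that the following holds. Every game in $U$ has a unique completely mixed equilibrium $(\mathbf x^*,\mathbf y^*)$. If $\lambda>1$, it has a stable polygon lying within $C(\lambda-1)$ of this equilibrium.*

*Proof.* In $R$, let phase $l$ occupy the time interval $[l,l+1]$, and give $s_l$ the score $\max\{0,\,2-\operatorname{dist}(t,l+6\mathbb Z)\}$. This is a circuit with factor $1$.

To find the spectrum of its return map, let more generally $s_l$ earn $\gamma$ against $s_{l+3}$. As coordinates on $\Sigma_{l-1}$ take the lead $d_1$ of $s_l$ over $s_{l+2}$, the lead $d_2$ of $s_l$ over $s_{l+4}$, and the lead $d_3$ of $s_{l+1}$ over $s_{l+3}$. Phase $l$ lasts $d_1/2$, and the projection to $\Sigma_l$ is

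$$(d_1,d_2,d_3)\mapsto\Big(d_3+\tfrac{1-\gamma}2d_1,\ \ d_1,\ \ d_2-\tfrac{1+\gamma}2d_1\Big).$$

The return map is the sixth power of this map, whose characteristic polynomial is

$$\zeta^3-\tfrac{1-\gamma}2\zeta^2+\tfrac{1+\gamma}2\zeta-1 .$$

At $\gamma=0$ this equals $(\zeta-1)(\zeta^2+\zeta/2+1)$. So for $R$ the eigenvalues of $M$ are $1$ and $e^{\pm6i\theta}$, where $\cos\theta=-1/4$. The latter two are not real, since $\cos6\theta=-7/128$.

The circuit therefore persists, and its factor $\lambda$ is analytic in the payoffs. The root $\zeta=1$ has derivative $-2/5$ with respect to $\gamma$, so $\nabla\lambda(R)\neq0$.

Next, $\det M=1$ for every game near $R$. To see this, fix a volume form $\omega$ on $Z$. Projection along $\xi_l$ carries the form $\omega(\xi_l,\cdot,\cdot,\cdot)$ on $\Sigma_{l-1}$ to the same form on $\Sigma_l$. By (1), $\xi_{l+1}-\xi_l\in\Sigma_l$, so on $\Sigma_l$ this form equals $\omega(\xi_{l+1},\cdot,\cdot,\cdot)$, and it is nonzero. Thus $M$ preserves a volume form on $\Sigma_0$.

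The two nonreal eigenvalues consequently have modulus $\lambda^{-1/2}$. If $\lambda>1$, the polygon is stable.

Finally, on the lap $[t_*,\lambda t_*]$ the scores are bounded and $t\ge c/(\lambda-1)$. Hence $A\mathbf y(t)=O(\lambda-1)$ modulo constants. For games near $R$, the map $\mathbf y\mapsto A\mathbf y$ is an affine bijection from the plane $\sum_jy_j=1$ onto $\mathbb R^3/\mathbb R\mathbf 1$, with uniformly Lipschitz inverse. Its zero $\mathbf y^*$ is close to the uniform strategy, and $|\mathbf y(t)-\mathbf y^*|\le C(\lambda-1)$. The same argument applies to $\mathbf x$. □

The last lemma is a standard second moment estimate. Consider a random game in which the payoff pairs $(a_{ij},b_{ij})$ of different cells are independent. Suppose we have finitely many *candidates* $\beta$. Each consists of a 3×3 block and an event $E_\beta$, determined by the payoffs of that block, on which the block has a specified polygon. We label the rows and the columns of such a block in increasing order. Write $\beta'\sim\beta$ if the two blocks share a cell, including the case $\beta'=\beta$.

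**Lemma 7** *Let $\mu=\sum_\beta P(E_\beta)$. Suppose that for every $\beta$,*

$$P(\text{the polygon is disturbed}\mid E_\beta)\le\pi\quad\text{and}\quad\sum_{\beta'\sim\beta}P(E_{\beta'}\mid E_\beta)\le D .$$

*Then, with probability at least $1-4\pi-4D/\mu$, at least $\mu/4$ candidates occur and have an undisturbed polygon.*

*Proof.* The number of events $E_\beta$ that occur has mean $\mu$ and variance at most $D\mu$. By Chebyshev's inequality it is below $\mu/2$ with probability at most $4D/\mu$. By Markov's inequality, more than $\mu/4$ of their polygons are disturbed with probability at most $4\pi$. □

## 4 CFP in Games with Independent Normal Payoffs

Up to scale, independent standard normal payoffs give the uniform distribution on the unit sphere in the space of games.

**Theorem 8** *There are absolute constants $c,C>0$ with the following property. Let $3\le n\le m$, let all $2nm$ payoffs be independent standard normal, and put $N=\log n\sqrt{\log m}$. For every $\eta\in\,]0,1[$, the game has at least $c\eta^6N$ attracting cycles with probability at least $1-C\eta-C/(\eta^6N)$. In particular, it has the CFPP with probability at most $CN^{-1/7}$.*

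*Proof.* The last statement follows by taking $\eta=N^{-1/7}$. For the first we may assume that $m$ is large and $1/\log m\le\eta\le1/3$, since otherwise it is trivial for large $C$.

Let $\Psi$ be the standard normal tail function. For $h\ge1$, $s\ge0$, and a standard normal vector $\mathbf a\in\mathbb R^3$,

$$\Psi(\sqrt3h)\asymp h^2\Psi(h)^3,\qquad P(|\mathbf a|\ge h)\asymp h^2\Psi(h),\qquad \Psi(h-s)\le e^{2hs}\Psi(h). \tag{2}$$

The first two relations follow from $\Psi(h)\asymp h^{-1}e^{-h^2/2}$. The third holds because the normal hazard rate is at most $2h$ on $]-\infty,h]$.

Define $H_n$ and $H_m$ by $\Psi(H_n)=\eta/n$ and $\Psi(H_m)=\eta/m$. Then $1\le H_n\le H_m$, $H_n^2\ge c\log n$, and $H_m^2\sim2\log m$.

*The candidates.* For a 3×3 block, let $\bar{\mathbf a}$ be the mean of the three rows of its $A$-part, and $\bar{\mathbf b}$ the mean of the three columns of its $B$-part. Subtracting these means gives a centered game $G$ with the same polygons. The variables $G,\bar{\mathbf a},\bar{\mathbf b}$ are independent, and both means have law $\mathcal N(0,I/3)$. Moreover, $G$ has a continuous positive density on the space of centered games, which contains $R$.

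For $G\in U$ put $\hat{\mathbf x}=\mathbf x^*/|\mathbf x^*|$ and $\hat{\mathbf y}=\mathbf y^*/|\mathbf y^*|$. Shrinking $U$, we may assume that all their coordinates exceed $0.55$. A superscript $\perp$ denotes the component orthogonal to $\hat{\mathbf y}$ for rows, and to $\hat{\mathbf x}$ for columns. Let $E_\beta$ be the event that

1. $G\in U$ and $1<\lambda(G)<1+1/H_m$;
2. $\bar{\mathbf a}\cdot\hat{\mathbf y}\ge H_n$ and $|\bar{\mathbf a}^\perp|\le1$;
3. $\bar{\mathbf b}\cdot\hat{\mathbf x}\ge H_m$ and $|\bar{\mathbf b}^\perp|\le1$.

By Lemma 6, the block then has a stable polygon. Centering does not change $\lambda$, so its gradient at $R$ is nonzero also within the centered games. Hence the first condition has probability at least $c/H_m$. By (2),

$$P(E_\beta)\ge\frac c{H_m}\Psi(\sqrt3H_n)\Psi(\sqrt3H_m)\ge\frac{c\,\eta^6H_n^2H_m}{n^3m^3}.$$

There are at least $c\,n^3m^3$ blocks, so $\mu\ge c\eta^6N$.

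*Disturbance.* Condition on block payoffs satisfying $E_\beta$. Every belief $\mathbf y$ on the polygon is a positive multiple of $\hat{\mathbf y}+\mathbf w$, where $\mathbf w\perp\hat{\mathbf y}$ and $|\mathbf w|\le C/H_m\le C/H_n$.

Let $\mathbf a$ be the payoff vector of an outside row against the three columns. If this row is a best response to $\mathbf y$, then $\mathbf a\cdot\mathbf y\ge\bar{\mathbf a}\cdot\mathbf y$, and so

$$\mathbf a\cdot\hat{\mathbf y}\ge H_n-C(1+|\mathbf a^\perp|)/H_n .$$

This inequality no longer involves $\mathbf y$. Since $\mathbf a\cdot\hat{\mathbf y}$ and $\mathbf a^\perp$ are independent, (2) bounds its probability by

$$\Psi(H_n)\,\mathbb E\,e^{2C(1+|\mathbf a^\perp|)}\le C\eta/n .$$

Summing over the outside rows, and arguing likewise for columns, gives $\pi\le C\eta$.

*Overlaps.* On $E_\beta$ all three rows of the $A$-part have the same scalar product with $\hat{\mathbf y}$, so each has norm at least $H_n$. Likewise each column of the $B$-part has norm at least $H_m$. These columns are within distance $C$ of each other, and all their entries are at least $0.55H_m-C\ge H_m/2$.

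Condition again on the payoffs of $\beta$. At most $9n^{3-p}m^{3-q}$ blocks $\beta'$ share exactly $p\ge1$ rows and $q\ge1$ columns with it.

Suppose $p\le2$. Then $E_{\beta'}$ requires the norm bounds for the new rows of $A$ and the new columns of $B$. It also requires an entry of $B$ in a new row and a shared column to be at least $H_m/2$. These requirements are independent. By (2), the total contribution of such blocks is at most

$$C\,n^{3-p}m^{3-q}\Big(\frac{\log m}n\Big)^{3-p}\Big(\frac{\log m}m\Big)^{3-q}\Psi(H_m/2)\le m^{-1/4+o(1)} .$$

Suppose $p=3$. Then each new column of $B$ must have norm at least $H_m$ and lie in a given ball of radius $C$. Every sphere around the origin meets this ball in a set of bounded area. The probability of this requirement is therefore at most $C\Psi(H_m)\le C/m$, and these blocks contribute at most $9m^{3-q}(C/m)^{3-q}\le C$.

Thus $D\le C$, and Lemmas 5 and 7 complete the proof. □

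The restriction $n\ge3$ is necessary, because almost every 2×m game has the CFPP (Berger, 2005).

In view of Krishna and Sjöström (1998), it is natural to compare the number of cycles with the number of equilibria using at most two strategies per player. The expected number of pure equilibria is $1$. A 2×2 equilibrium requires an edge of a planar convex hull for each player, and the hull of $n$ normal points has $O(\sqrt{\log n})$ edges on average (Rényi and Sulanke, 1963). By independence of $A$ and $B$, the expected number of 2×2 equilibria is $O(\sqrt{\log n\log m})$. So as $n\to\infty$, attracting cycles outnumber these equilibria with high probability.

## 5 CFP in Games with Correlated Normal Payoffs

Now let the game be $n\times n$, and let the pairs $(a_{ij},b_{ij})$ be independent bivariate normal, with standard marginals and correlation $\rho=\rho_n$. At $\rho=1$ the players have identical interests and the CFPP holds. For fixed $\rho>0$ a large game typically has many pure equilibria (Rinott and Scarsini, 2000). Nevertheless, we obtain a stronger failure than in Section 4.

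**Theorem 9** *For every $\delta>0$ there is $c>0$ with the following property. If $\delta\le\rho_n\le1-n^{-3/4+\delta}$, then with high probability the game has at least $n^{\delta/2}$ attracting cycles on which the Nash gap is everywhere at least $c\sqrt{(1-\rho_n)\log n}$.*

*Proof.* Put $L=\sqrt{2\log n}$ and $\varepsilon=\sqrt{(1-\rho)/2}$. The variables $u_{ij}=(a_{ij}+b_{ij})/2$ and $v_{ij}=(a_{ij}-b_{ij})/2$ are independent and normal, with variances $(1+\rho)/2$ and $\varepsilon^2$. Define $f$, $g$, and $\Delta$ by

$$f=\frac2{3(1+\rho)},\qquad\varepsilon=n^{-g},\qquad\Delta=6-9f-8g .$$

Note that $\Delta\ge3\rho-8g$. If $\rho\le1-\delta$, then $g=o(1)$. If $\rho>1-\delta$, we use $8g\le3-4\delta+o(1)$. In both cases $\Delta\ge\delta-o(1)$.

*The candidates.* Fix $\kappa>0$, small in terms of $\delta$. By Lemma 6 there is a game $G^*$ near $R$ with a stable polygon on which $|\mathbf x|^2$ and $|\mathbf y|^2$ are less than $1/3+\kappa$. All games near $G^*$ also have such a polygon, with a common positive lower bound on its Nash gap.

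Let $u^*_{ij}$ and $v^*_{ij}$ be the half-sums and half-differences of the payoffs of $G^*$. After adding a constant we have $u^*_{11}=0$. Put $\sigma=\sqrt{1/3+2\kappa}$, and fix $\theta\in\,]0,\kappa]$, small in terms of $\kappa$. Numbering the cells within the block, let $E_\beta$ be the event that

$$|u_{11}-\sigma L|\le1,\qquad|u_{ij}-u_{11}-\theta\varepsilon Lu^*_{ij}|\le\varepsilon,\qquad|v_{ij}-\theta\varepsilon Lv^*_{ij}|\le\varepsilon$$

for all $i,j$. On this event, subtracting $u_{11}$ from the block and dividing by $\theta\varepsilon L$ gives $G^*+o(1)$. So for large $n$ the block has a stable polygon with Nash gap at least $c\,\varepsilon L$.

Below, $O(\kappa)$ has an absolute implied constant, and $n$ is large. On $E_\beta$, each $u_{ij}$ equals $(\sigma+O(\theta))L$, where its density is $n^{-f+O(\kappa)}$. Each condition on $v_{ij}$ has probability $n^{O(\kappa)}$. Hence

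$$P(E_\beta)=\varepsilon^8n^{-9f+O(\kappa)}\quad\text{and}\quad\mu=n^{\Delta+O(\kappa)} .$$

*Disturbance.* For small $\theta$, all payoffs in the block exceed $L\sqrt{1/3+3\kappa/2}$. Suppose an outside row with payoff vector $\mathbf a$ is a best response somewhere on the polygon. The Cauchy–Schwarz inequality then gives $|\mathbf a|\ge(1+\kappa')L$, where $\kappa'>0$ depends only on $\kappa$. This has probability $o(1/n)$. The same holds for columns, so $\pi=o(1)$.

*Overlaps.* Condition on payoffs satisfying $E_\beta$, and let $\beta'$ share $p\ge1$ rows and $q\ge1$ columns with $\beta$. For $E_{\beta'}$ to occur, each of the $9-pq$ new values $u_{ij}$ must lie within $C\varepsilon L$ of a shared one and equal $(\sigma+O(\theta))L$. This has probability at most $n^{-(f+g)(9-pq)+O(\kappa)}$.

There are at most $9n^{6-p-q}$ such blocks, so their contribution to $D/\mu$ is at most

$$n^{-(p+q)+fpq+g(pq-1)+O(\kappa)} .$$

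Since $p+q\ge\frac23pq$ and $pq-1\le\frac89pq$, the exponent is at most $-pq\Delta/9+O(\kappa)$. For small $\kappa$ we obtain $D/\mu\to0$ and $\mu/4\ge n^{\delta/2}$. Lemmas 5 and 7 now apply. □

With high probability all payoffs have absolute value at most $3\sqrt{\log n}$, and then the Nash gap has Lipschitz constant $O(\sqrt{\log n})$ in the $\ell^1$-norm. For fixed $\rho\in\,]0,1[$, the cycles of Theorem 9 therefore keep an $\ell^1$-distance from the set of equilibria that is bounded below independently of $n$.

The polynomial margin in Theorem 9 cannot be dispensed with. To show this we use Berger (2007, Lemma 7 and Theorem 15): a bimatrix game without payoff ties and without a cycle of strictly improving unilateral moves has an ordinal potential and the CFPP.

**Proposition 10** *If $\rho_n\ge1-n^{-8/3-\delta}$ for a fixed $\delta>0$, then with high probability the game has the CFPP.*

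*Proof.* Ties have probability zero. In the notation above, with high probability all $|v_{ij}|$ are at most $h=3\varepsilon\sqrt{\log n}$. An improving move then changes $u$ by at least $-2h$.

A shortest improvement cycle visits distinct cells and alternates between the players. It thus has length $2k\ge4$, and there are at most $n^{2k}$ possibilities for it. The $2k$ increments of $u$ along it are at least $-2h$ and sum to zero. So the first $2k-1$ increments lie in a simplex of volume

$$\frac{(4kh)^{2k-1}}{(2k-1)!}\le(Ch)^{2k-1}.$$

Their joint density is at most $1$. The probability of an improvement cycle is therefore at most $o(1)+\sum_{k\ge2}n^{2k}(Ch)^{2k-1}$. This tends to zero, because $n^4h^3\to0$. □

## 6 CFP in Games with Bounded or Heavy-Tailed Payoffs

All atomless distributions of i.i.d. payoffs induce the same random ordinal game, but they lead to different best responses to mixed beliefs. The normal distribution belongs to one of the three extreme value types. The next two theorems concern the other two. The first includes the uniform distribution and all beta distributions.

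**Theorem 11** *Let all payoffs be i.i.d. with a fixed distribution which has a finite upper endpoint $\bar a$. Assume that near $\bar a$ it has a density between two positive multiples of $(\bar a-a)^{\alpha-1}$, for some $\alpha>0$. Then for $3\le n\le m$ the $n\times m$ game has the CFPP with probability at most $C(\log m)^{-1/7}$, where $C$ depends only on the distribution.*

*Proof.* See Appendix A.

**Theorem 12** *Let all payoffs be i.i.d. with a fixed atomless distribution whose upper tail is regularly varying with negative index. Then with high probability the $n\times n$ game has an attracting cycle.*

*Proof.* See Appendix B.

The polygons behind Theorem 11 are not claimed to be stable, so that theorem says nothing about DFP.

## 7 Discussion

For i.i.d. normal or uniform payoffs, all games with the CFPP together make up a vanishing share of the n×m games, as soon as both players have three strategies and one has many. No further sufficient condition, cardinal or ordinal, can cover a fixed positive share of these games. Near identical interests, Berger's ordinal potential theorem protects convergence against a conflict of interest of polynomially small size, and Theorem 9 shows that a larger but still polynomially small conflict destroys it.

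Several questions remain open. We do not know where between $1-\rho=n^{-8/3}$ and $1-\rho=n^{-3/4}$ the CFPP is lost. Our arguments cover neither negative correlation nor arbitrary atomless payoff distributions. Finally, they do not determine how likely Fictitious Play is to converge from one given initial belief.

## A Proof of Theorem 11

We use polygons in which one row is played only briefly. They are available at about $\log m$ different scales. For a 3×3 game $(A,B)$, let $B^\varepsilon$ be obtained from $B$ by dividing row $s_6$ by $\varepsilon$.

**Lemma 13** *There are a nonempty open set $V$ of 3×3 games with entries in $[-5,-1]$ and constants $\varepsilon_0,C>0$ with the following property. For $(A,B)\in V$ and $0<\varepsilon\le\varepsilon_0$, the game $(A,B^\varepsilon)$ has a polygon on which the weight of $s_6$ lies in $[\varepsilon/C,C\varepsilon]$ and all other weights are at least $1/C$.*

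*Proof.* Normalize $\tau_1=2$, and write $\tau_5=\varepsilon\sigma_5$ and $\tau_6=\varepsilon\sigma_6$. The conditions

$$\phi_l(z_l)=0\quad(l=1,\dots,6),\qquad z_6=\lambda z_0$$

are ten equations in the ten unknowns $z_0\in Z$, $\tau_2,\tau_3,\tau_4,\sigma_5,\sigma_6,\lambda$. They are polynomial in the unknowns, the payoffs $(A,B)$, and $\varepsilon$, so they also make sense at $\varepsilon=0$.

Start from $R$ and raise the payoff of $s_1$ against $s_6$ from $1$ to $2$. At $\varepsilon=0$ a solution is

$$(\tau_2,\tau_3,\tau_4,\sigma_5,\sigma_6,\lambda)=(1,1,2,1,\tfrac32,\tfrac32),$$

with the following scores.

| | $(s_2,s_4,s_6)$ | $(s_1,s_3,s_5)$ |
|---|---|---|
| $z_0$ | $(0,0,0)$ | $(4,0,1)$ |
| $z_1$ | $(2,0,-2)$ | $(2,2,1)$ |
| $z_2$ | $(1,1,-2)$ | $(1,3,1)$ |
| $z_3$ | $(0,2,-2)$ | $(1,2,2)$ |
| $z_4$ | $(0,0,0)$ | $(1,0,4)$ |
| $z_5$ | $(0,0,0)$ | $(3,0,3)$ |
| $z_6$ | $(0,0,0)$ | $(6,0,3/2)$ |

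To see that the Jacobian is nonsingular, consider a vector in its kernel, and denote its components by dots.

- At $\varepsilon=0$ the row parts of $z_4$ and $z_6$ coincide. The equations for $\phi_4$ and $\phi_6$ thus make the row part of $\dot z_6$ vanish. Since the row part of $z_0$ is zero, that of $\dot z_0$ vanishes too.
- It follows that $(\dot\tau_2+\dot\tau_3)(-1,1,0)+\dot\tau_4(0,-1,1)=0$ modulo constants. The equation for $\phi_2$ gives $\dot\tau_2=0$. Hence $\dot\tau_3=\dot\tau_4=0$.
- The equations for $\phi_1$ and $\phi_3$ now make the column part of $\dot z_0$ vanish.
- The column part of $z_6=\lambda z_0$ gives $(\dot\sigma_5+\dot\sigma_6)(2,0,-1)=\dot\lambda(4,0,1)$ modulo constants. So $\dot\lambda=\dot\sigma_5+\dot\sigma_6=0$. Finally, the equation for $\phi_5$ gives $\dot\sigma_5=0$.

By the implicit function theorem, the solution extends continuously to all nearby payoffs and all small $\varepsilon$.

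The strict inequalities of Definition 3 can be read off the table, except those for the row player at $z_4,z_5,z_6$. For these, use the exact ties $\phi_4(z_4)=\phi_6(z_6)=0$. The leads of $(s_2,s_4)$ over $s_6$, divided by $\varepsilon$, are then continuous functions of $\sigma_5,\sigma_6$ and the payoffs. At the solution above they equal $(-2,0)$ at $z_4$, $(-3,-2)$ at $z_5$, and $(0,-1/2)$ at $z_6$. So for small $\varepsilon>0$ we have a circuit with factor close to $3/2$.

On its polygon, the weight of a strategy is within a factor $\lambda$ of that strategy's share of a lap. This gives the bounds on the weights. Subtracting $7/2$ from all payoffs puts the entries into the required interval. □

We now prove the theorem. We may assume that $m$ is large. Put

$$\eta=(\log m)^{-1/7},\qquad h_n=(\eta/n)^{1/(3\alpha)},\qquad h_m=(\eta/m)^{1/(3\alpha)} .$$

Call the difference between $\bar a$ and a payoff its *deficit*. A deficit is at most $d$ with probability at most $Cd^\alpha$.

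*The candidates.* A candidate consists of a block and an integer $r\ge1$ such that $\varepsilon=6^{-3r}\le\varepsilon_0$ and $6^{2r}\le h_m^{-1/2}$. There are at least $c\log m$ such integers. Let $E_\beta$ be the event that the block equals

$$\big(\bar a+h_nA,\ \ \bar a+6^{-r}h_mB^\varepsilon\big)\quad\text{for some }(A,B)\in V .$$

By Lemma 13 the block then has a polygon. The row player's deficits lie in $h_n[1,5]$. The column player's deficits lie in $6^{2r}h_m[1,5]$ in row $s_6$, and in $6^{-r}h_m[1,5]$ in the other two rows. All of these are small, so the density assumption gives

$$P(E_\beta)\asymp h_n^{9\alpha}h_m^{9\alpha}=\frac{\eta^6}{n^3m^3}.$$

Hence $\mu\ge c\eta^6\log m$.

*Disturbance.* By the bounds on the weights, an outside row can be a best response on the polygon only if its three deficits are at most $Ch_n$. This has probability at most $C\eta/n$. An outside column must have weighted deficit at most $C6^{-r}h_m$ at some point of the polygon. Its three deficits are then at most $C6^{2r}h_m$, $C6^{-r}h_m$, and $C6^{-r}h_m$, which has probability at most $C\eta/m$. So $\pi\le C\eta$.

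*Overlaps.* The intervals $6^j[1,5]$, $j\in\mathbb Z$, are disjoint. Two candidates sharing a cell can therefore occur together only if they have the same $r$. Given the payoffs of $\beta$, each new row of $\beta'$ has the required deficits for the row player with probability at most $C/n$. Independently, each new column has the required deficits for the column player with probability at most $C/m$. Summing over the choices of new rows and columns gives $D\le C$.

By Lemmas 5 and 7, the game has the CFPP with probability at most $C\eta+C/(\eta^6\log m)\le C(\log m)^{-1/7}$. □

## B Proof of Theorem 12

Here CFP can follow a cycle of pure best responses. We first study a generalization of Shapley's game. Let $k\ge3$, and let $s_l$ earn $w_l>0$ against $s_{l-1}$ and $0$ against everything else. We call this a *diagonal game*.

Write $d_j$ for the lead of $s_j$ over $s_{j-2}$. The $2k-3$ numbers $d_l,d_{l-1},\dots,d_{l-2k+4}$ are coordinates on $\Sigma_{l-1}$. In phase $l$ only the scores of $s_{l+1}$ and $s_{l+2}$ change, and the phase lasts $(d_l+d_{l-2}+\dots+d_{l-2k+4})/w_{l+2}$. So the projection to $\Sigma_l$ drops the last coordinate, keeps the others, and adds

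$$d_{l+1}=\frac{w_{l+1}}{w_{l+2}}\,(d_l+d_{l-2}+\dots+d_{l-2k+4}). \tag{3}$$

The matrices of these projections are nonnegative companion matrices with a common pattern of positive entries. This pattern is primitive, because the coefficients of the first and of the last coordinate are positive.

By the Perron–Frobenius theorem, $M$ has a simple dominant eigenvalue $\lambda$ with a positive eigenvector. Positivity of all the $d_j$ makes this a circuit. Since $k\ge3$, (3) gives $d_{l+1}>(w_{l+1}/w_{l+2})\,d_l$. Multiplying over one lap yields $\lambda>1$.

Thus every diagonal game has a stable polygon. By persistence and compactness, for all $K$ and $C>1$ there is $\gamma>0$ such that the same is true of every game whose entries are within $\gamma$ of a diagonal game with $3\le k\le K$ and all $w_l\in[1/C,C]$.

Now consider the random game. The pure best responses to the $2n$ pure strategies are independent and uniformly distributed. The expected number of best-response cycles through $k$ rows and $k$ columns is

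$$\frac{[n(n-1)\cdots(n-k+1)]^2}{k\,n^{2k}}\longrightarrow\frac1k .$$

Two different cycles are incompatible if they share a strategy, and independent otherwise. So the number of cycles with $3\le k\le K$ has variance at most its mean. Given $\eta>0$, we can therefore fix $K$ such that a cycle of this kind exists with probability at least $1-\eta$ for all large $n$.

Condition on the pure best responses, select such a cycle, and label it so that $s_l$ is the best response to $s_{l-1}$. In each of its $k$ columns of $A$, the sorted entries have their unconditional distribution. The nonmaximal entries occupy uniformly random positions, independently across columns.

Divide all payoffs by the $(1-1/n)$-quantile of the distribution, which tends to infinity. By regular variation, the point process of the entries of a column converges on $]0,\infty]$ to a Poisson process with mean measure $a^{-\alpha}$ on $]a,\infty]$, for some $\alpha>0$ (Resnick, 1987). Hence we can fix $C>1$ such that, with probability at least $1-\eta$ for large $n$, each of the $k$ column maxima lies in $[1/C,C]$, and each second largest entry is at most $1-1/C$ times the maximum of its column.

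For any fixed $\gamma>0$, the number of entries above $\gamma$ in a column is bounded in probability. So with high probability no outside row has more than one entry above $\gamma$ in these $k$ columns. Also with high probability, all nonmaximal entries within the block lie in $[-\gamma,\gamma]$. The corresponding statements hold for the rows of $B$.

For small $\gamma$ the block thus has a stable polygon. To see that it is undisturbed, let $\mathbf y$ be any belief supported on the $k$ columns, and put

$$W=\max_j\big(y_j\max_ia_{ij}\big)\ge\frac1{KC}.$$

Some row of the block earns at least $W-\gamma$, while every outside row earns at most $(1-1/C)W+\gamma$. For $\gamma<1/(2KC^2)$, no outside row is a best response. The same holds for columns.

By Lemma 5, the game has an attracting cycle with probability at least $1-3\eta-o(1)$. Since $\eta$ was arbitrary, the theorem follows. □
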